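# Independence properties of the Matsumoto–Yor type and chords of conics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Matsumoto–Yor property, two independent variables $X,Y$ are transformed into two independent variables $U,V$, where $V$ vanishes with $Y$ and has the same law as $Y$. This holds for a two-parameter family of laws. We determine, locally and up to changes of variables, all transformations with these features. We assume that the transformation is analytic up to $y=0$ and satisfies three non-degeneracy conditions there, and that the densities are positive and continuous. No algebraic form is prescribed. There are two classes. In the first, $X$ and $U$ are the ends of a chord of a conic, and $Y$ and $V$ are its angles with the radius vectors, in Euclidean, Galilean or Minkowskian geometry. In the second, $(X,Y)$ and $(U,V)$ are the two points at which a ray meets a conic of a pencil. The involutions of Matsumoto–Yor and Koudou–Vallois come from circles. Non-circular ellipses give new independence properties, which hold for exactly a two-parameter family of positive continuous densities. Hence no smooth coordinatewise change of variables turns them into the Yang–Baxter independence properties of Sasada and Uozumi.

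## 1. Introduction

Let $\lambda,\theta>0$. Let $X$ have the generalized inverse Gaussian density proportional to $x^{-\lambda-1}e^{-\theta(x+1/x)}$, and let $Y$ be independent of $X$, with the gamma density proportional to $y^{\lambda-1}e^{-\theta y}$. Matsumoto and Yor [10] discovered that
$$
(U,V)=\Big(\frac1{X+Y},\ \frac1X-\frac1{X+Y}\Big)\tag{1.1}
$$
has the same law as $(X,Y)$. Letac and Wesołowski [8] showed that the mere independence of $U$ and $V$ characterizes a family with one more parameter. Much subsequent work asks which other transformations behave in this way.

**(1)** Koudou and Vallois [6] considered
$$
T_f(x,y)=\big(f(x+y),\ f(x)-f(x+y)\big),\tag{1.2}
$$
where $f$ is a decreasing bijection of $(0,\infty)$. By a power series expansion at the origin, they obtained four classes of functions. Two are represented by the involutions
$$
f_0(x)=\frac1x,\qquad f_\delta^*(x)=\log\frac{e^x+\delta-1}{e^x-1}\quad(\delta>0).\tag{1.3}
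$$
The other two are inverse to each other and lead to Kummer laws.

**(2)** Croydon and Sasada [3] related such properties to invariant measures of lattice systems. Sasada and Uozumi [13] then proved that the quadrirational Yang–Baxter maps $H_{\rm I}^+$, $H_{\rm II}^+$ and $H_{\rm III}^A$ preserve independence, each for a three-parameter family of laws. They also showed that almost all examples known at the time are special cases or limits of these maps. The corresponding characterizations are in [5, 7, 9].

**(3)** Gyotoku [4] used web geometry to show that a non-singular analytic map admits at most three parameters, and proposed to classify the maps that reach this bound. With few parameters there is great freedom. Piccioni and Wesołowski [11] construct an involution preserving a product law from any sufficiently regular reversible Markov kernel. Moreover, by [4, Example 15], every smooth $T_f$ preserves independence when $Y$ is exponential and the law of $X$ is suitably chosen. This case has to be set aside in the classification of [6].

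We return to the question of [6] without prescribing the form (1.2). The unknowns are now two functions $u(x,y)$ and $v(x,y)$ of two variables. We keep the following features of (1.1):

(a) the map is analytic up to the edge $y=0$, on which $v$ vanishes, and it couples the two variables at first order in $y$;

(b) $U$ and $V$ are independent, and $V$ has the law of $Y$;

(c) this holds for a two-parameter family of positive continuous densities.

Theorem 2.2 lists all such maps, locally and up to changes of variables. All of them are given by conics, and are therefore algebraic in suitable variables.

The main class has a simple description. Fix an ellipse and an origin outside it. Choose a point $X$ on the ellipse, and draw the chord through $X$ that makes an independent angle $Y$ with the radius vector. For a two-parameter family of laws, the other end of the chord and the angle at that end are again independent, with the same laws. The construction also works with Galilean angles, where $Y$ is gamma distributed, and with hyperbolic angles, where an exponential of $Y$ is beta distributed. The involutions (1.3) correspond to circles of these two geometries.

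Here is an explicit consequence. For $m\ne0$, consider the birational involution of $\mathbb R\times(0,\infty)$ given by
$$
U=\frac{2m(1+X^2)}{1+X^2+Y}-X,\qquad V=Y\,\frac{1+U^2}{1+X^2}.\tag{1.4}
$$
Let $X$ and $Y$ be independent, with positive continuous densities. Then $U$ and $V$ are independent if and only if, for some $\lambda,\theta>0$,
$$
p_X(x)\propto(1+x^2)^{-\lambda}e^{-\theta(x-m)^2},\qquad p_Y(y)\propto y^{\lambda-1}e^{-\theta y}.\tag{1.5}
$$
There is no third parameter, so (1.4) is not one of the Yang–Baxter maps of [13] written in other smooth coordinates. To our knowledge, this property and its analogues for other non-circular ellipses are new.

Two earlier constructions are related to ours. Adler, Bobenko and Suris [2] describe quadrirational maps by intersecting two conics with the line through a point of each. We use one conic and an angle. Also, for fixed $Y/(1+X^2)$, the map (1.4) reflects a Gaussian variable about its mean, as in Monte Carlo over-relaxation [1].

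Condition (b) is a real restriction. It excludes the Kummer properties of [6], in which $Y$ and $V$ belong to different families. We do not classify the maps with a two-parameter family when the law of $V$ is left free.

Section 2 contains the statements. In Section 3 we derive an infinite sequence of linear differential equations from the independence property, and deduce the classification. Section 4 proves the independence properties and the characterization. The proof of an algebraic lemma is given in the Appendix.

## 2. Main results

Let $T=(u,v)$ be a real-analytic diffeomorphism from a neighbourhood of $(x_0,0)$ in $\mathbb R\times[0,\infty)$ onto a neighbourhood of $(u_0,0)$ in $\mathbb R\times[0,\infty)$. On the edge $y=0$ we then have $v=0$, $v_y>0$ and $u_x\neq0$. We write $J_T$ for the Jacobian.

**Definition 2.1.**

(1) $T$ is *of Matsumoto–Yor type* (MY type) at $x_0$ if
$$
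u_y\ne0,\qquad v_y\ne1,\qquad v_{xy}\ne0\qquad\text{at }(x_0,0).\tag{2.1}
$$

(2) A *solution* is a quadruple of positive continuous functions such that
$$
p_X(x)\,p_Y(y)=p_U(u)\,p_V(v)\,|J_T(x,y)|\tag{2.2}
$$
for $(x,y)$ near $(x_0,0)$ with $y>0$. Solutions are regarded as germs, and up to constant factors. A solution is *balanced* if $p_V=p_Y$. The logarithms of the balanced solutions form an affine space, whose dimension we denote by $d(T)$. We put $d(T)=-1$ if there are none.

(3) Two such maps are *equivalent* if they differ by local analytic changes of the variables $x$ and $u$, and by one analytic change of variable applied to both $y$ and $v$.

If $X,Y$ are independent with positive continuous densities, and their images $U,V$ are independent, then the four densities form a solution. It is balanced when $V$ has the law of $Y$. The definition requires no integrability, and nothing about the behaviour of $p_Y$ at $0$. Conditions (2.1) hold outside a discrete subset of the edge as soon as $u_y(\cdot,0)\not\equiv0$ and $v_y(\cdot,0)$ is not constant.

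We now introduce the two classes of maps.

**Chord maps.** Fix $p\in\mathbb R$. Let $S$ solve $S''=pS$ with $S(0)=0$ and $S'(0)=1$, and put $C=S'$. For $p=-1,0,1$, the function $S(y)$ is $\sin y$, $y$, $\sinh y$, respectively. Other values of $p$ reduce to these by scaling. Let $I$ be the largest interval $(0,y_1)$ on which $S>0$.

The point $r\,(C(g),S(g))$, with $r>0$, is said to have polar coordinates $(r,g)$. The set $\Pi$ of these points is the punctured plane if $p<0$, a half-plane if $p=0$, and an open cone if $p>0$.

Let $\mathcal C=\{Q=0\}$ be a conic, where $Q$ is a real polynomial of degree two. Singular points, if any, are removed. Given $x\in\mathcal C\cap\Pi$ and $y\in\{0\}\cup I$, put $s=g(x)+y$ and draw the line through $x$ with direction $(C(s),S(s))$. Suppose that it meets $\mathcal C$ at a second point $u$, with $u=x$ for a tangent, and that the segment $[x,u]$ lies in $\Pi$. Continue $g$ along this segment and put $v=s-g(u)$. We call $(x,y)\mapsto(u,v)$ the *chord map*.

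The quantity $rS(s-g)$ is the determinant of the point and the direction, so it is constant along the line. Hence the chord map is an involution, and
$$
g(x)+y=g(u)+v,\qquad r(x)S(y)=r(u)S(v).\tag{2.3}
$$

**Radial maps.** Let $q_1$ be a real polynomial of degree two and $q_2$ a real polynomial of degree one or two. Put either $H(x,y)=q_1(x)/q_2(y)$, on the set where $q_1(x),q_2(y)>0$, or $H(x,y)=q_1(x)+q_2(y)$. The level curves of $H$ form a pencil of conics. For $x>0$ and $y\ge0$, the *radial map* sends $(x,y)$ to the second point $(u,v)$, when it exists, at which the ray from the origin through $(x,y)$ meets the level curve through $(x,y)$. Thus
$$
H(x,y)=H(u,v),\qquad y/x=v/u.\tag{2.4}
$$

**Theorem 2.2.** *Let $T$ be of MY type at $x_0$. Then $d(T)\le2$. Equality holds if and only if $T$ is equivalent to the germ of a chord map or of a radial map at a point of the edge $y=0$.*

**Remark 2.3.** (1) When $d(T)=2$, the balanced solutions are therefore exactly those given in (2.5), (2.6) or (2.7) below.

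(2) One parameter would not suffice. The map (1.2) is of MY type for any analytic decreasing $f$ with $f'(x_0)\notin\{0,-1\}$ and $f''(x_0)\neq0$. The example of [4] gives it the balanced solutions
$$
p_X(x)=|f'(x)|e^{-\theta(x+f(x))},\qquad p_Y(y)=e^{-\theta y}.
$$
So the maps with $d(T)\geq1$ depend on an arbitrary function.

### 2.1. The case of chord maps

Let $\omega=|dz_2/\partial_1Q|=|dz_1/\partial_2Q|$ be the measure on $\mathcal C$ obtained by dividing the area element by $dQ$. On an ellipse, it is the affine image of a uniform measure on a circle. For $\lambda,\theta\in\mathbb R$, define
$$
K_{\lambda,\theta}(dx)=r(x)^{\lambda-1}e^{-\theta g(x)}\,\omega(dx),\qquad
G_{\lambda,\theta}(dy)=S(y)^{\lambda-1}e^{-\theta y}\,\mathbf 1_I(y)\,dy.\tag{2.5}
$$
If $p<0$, then $G_{\lambda,\theta}$ is finite exactly when $\lambda>0$. If $p\ge0$, one also needs $\theta>(\lambda-1)\sqrt p$. After normalization, it is a gamma law for $p=0$, and the law of a negative multiple of the logarithm of a beta variable for $p>0$.

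Let $\Gamma$ be a connected open subset of $\mathcal C\cap\Pi$, with a continuous determination of $g$. We call $\Gamma$ *stable* if the chord map is defined on $\Gamma\times(\{0\}\cup I)$ and sends this set into itself, consistently with the determination of $g$. Any ellipse that lies in $\Pi$ together with its interior is stable.

**Theorem 2.4.** *The chord map preserves $K_{\lambda,\theta}\otimes G_{\lambda,\theta}$ on its domain. In particular, let $\Gamma$ be stable, and suppose that $K_{\lambda,\theta}|_\Gamma$ and $G_{\lambda,\theta}$ are finite. If $X$ and $Y$ are independent, with laws proportional to these measures, then $(U,V)$ has the law of $(X,Y)$.*

We call $\mathcal C$ a *$p$-circle* if the quadratic part of $Q$ is proportional to $z_1^2-pz_2^2=r^2$. In the next theorem, $V$ is not assumed to have the law of $Y$.

**Theorem 2.5.** *Let $\Gamma$ be a stable subset of a non-degenerate conic that is not a $p$-circle. Let $X$ and $Y$ be independent, with positive continuous densities on $\Gamma$ and $I$. Then $U$ and $V$ are independent if and only if the laws of $X$ and $Y$ are proportional to $K_{\lambda,\theta}|_\Gamma$ and $G_{\lambda,\theta}$ for some $\lambda,\theta$.*

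**Corollary 2.6.** *Let $m\neq0$, and let $X$ and $Y$ be independent, with positive continuous densities on $\mathbb R$ and $(0,\infty)$. The variables (1.4) are independent if and only if (1.5) holds for some $\lambda,\theta>0$. In that case $(U,V)$ has the law of $(X,Y)$.*

Coordinatewise diffeomorphisms do not change the number of parameters. Hence they cannot turn a map of Theorem 2.5 into $H_{\rm I}^+$, $H_{\rm II}^+$, $H_{\rm III}^A$, or any other map with a three-parameter family of positive continuous densities.

**Remark 2.7.** For the functions (1.3), the maps $T_f$ are chord maps of $p$-circles. In both cases put $g(x)=x+f(x)$.

For $f=f_0$, take $p=0$ and $r(x)=1/x$. Then (2.3) holds, and the conic is $1-gr+r^2=0$.

For $f=f_\delta^*$, take $p=1/4$ and $1/r(x)=2\sinh(x/2)\,e^{f(x)/2}$. The identity $(e^x-1)(e^{f(x)}-1)=\delta$ gives (2.3), together with
$$
1-\big(e^{g/2}+(\delta-1)e^{-g/2}\big)r+\delta r^2=0.
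$$

### 2.2. The case of radial maps

**Theorem 2.8.** *(1) For $H=q_1/q_2$, the radial map preserves, on its domain, the measures*
$$
x^{-\lambda}q_1(x)^{\theta-1}dx\ \otimes\ y^{\lambda-1}q_2(y)^{-\theta}dy.\tag{2.6}
$$
*For $H=q_1+q_2$, it preserves*
$$
x^{-\lambda}e^{-\theta q_1(x)}dx\ \otimes\ y^{\lambda-1}e^{-\theta q_2(y)}dy.\tag{2.7}
$$

*(2) Let $q_1(x)=(x-\alpha)(\beta-x)$ and $q_2(y)=1+2cy+y^2$, with $0<\alpha<\beta$ and $c>-1$. The radial map of $q_1/q_2$ is an involution of $(\alpha,\beta)\times(0,\infty)$. For $0<\lambda<2\theta$, it preserves the product probability law obtained by normalizing (2.6) on this set.*

## 3. The set of all maps with two parameters

Throughout this section, $T$ is of MY type at $x_0$ and all statements are local. We use Theorems 2.4 and 2.8, whose proofs in Section 4 do not depend on this section.

We also use the following result of Pirio [12, Proposition 1.2.1], in the form stated in [4, Lemma 2]. If $h_1,\dots,h_n$ are real-analytic functions on a plane domain, with pairwise independent differentials at every point, and continuous functions $\Phi_i$ satisfy $\sum_i\Phi_i(h_i)=\text{const}$, then the $\Phi_i$ are analytic.

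**Lemma 3.1.** *Let $L$ be analytic near $(x_0,0)$, and let continuous functions $A,B,\tilde A,\tilde B$ satisfy*
$$
A(x)+B(y)=\tilde A(u)+\tilde B(v)+L(x,y),\qquad y>0.\tag{3.1}
$$
*Then $A$ and $\tilde A$ are $C^\infty$. There is a constant $\kappa$ such that $B(y)-\kappa\log y$ and $\tilde B(v)-\kappa\log v$ are $C^\infty$ up to $0$. If $L=0$, the same statements hold with "analytic" in place of "$C^\infty$".*

*Proof.* By (2.1), none of $u_x,u_y,v_x,v_y,J_T$ vanishes near $(x_0,0)$ when $y>0$. So any two of $x,y,u,v$ are local coordinates there.

Multiply (3.1) by a test function of $y$ and integrate. In the terms containing $\tilde A$ and $\tilde B$, take $u$ and $v$, respectively, as the variable of integration. The variable $x$ then occurs only in smooth factors, so $A$ is $C^\infty$. The same argument applies to the other three functions on their open intervals. If $L=0$, they are analytic by Pirio's result.

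Differentiating (3.1) in $x$ gives
$$
v\tilde B'(v)=\frac{v}{v_x}\,\partial_x\big(A(x)-\tilde A(u)-L\big).
$$
Set $x=x_0$. The ratio $v/v_x$ is analytic at $y=0$, because $v_{xy}\neq0$. Also $y$ is an analytic function of $v$. Hence $v\tilde B'(v)$ is smooth, or analytic, up to $0$. This proves the claim for $\tilde B$. The claim for $B$ follows from (3.1), since $\log(v/y)$ is analytic. ∎

We call a solution of (3.1) with $L=0$, taken modulo constants, a *conservation law*. It is *balanced* if $\tilde B=B$. As in [4], once one solution of (2.2) is fixed, the others are obtained by adding conservation laws to its logarithm. The same holds for balanced solutions and balanced conservation laws.

**Lemma 3.2.** *We have $d(T)\le2$. If $d(T)=2$, then, after passing to an equivalent map, $u(x,0)=x$ and*
$$
x+y=u+v,\qquad w:=\frac{\eta(y)}{\xi(x)}=\frac{\eta(v)}{\tilde\xi(u)}.\tag{3.2}
$$
*Here $\eta,\xi,\tilde\xi$ are analytic, $\eta(y)=y+O(y^2)$, and $\xi,\tilde\xi>0$. The ratio $\tilde\xi/\xi$ is not constant and does not take the value $1$.*

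*Proof.* For a balanced conservation law, write
$$
B(y)=\kappa\log y+\text{const}+\kappa'y+O(y^2).
$$
If $\kappa=0$, then on the edge
$$
A(x)=\tilde A(u),\qquad \kappa'(1-v_y)=\tilde A'(u)\,u_y.\tag{3.3}
$$
If also $\kappa'=0$, then $\tilde A$ and $A$ are constant. So $B(y)=B(v)$, and $B$ is constant because $v_x\ne0$ for $y>0$. Thus a balanced conservation law is determined by $(\kappa,\kappa')$, and $d(T)\le2$.

If $d(T)=2$, every value of $(\kappa,\kappa')$ occurs. For the law with $(\kappa,\kappa')=(0,1)$, equations (3.3) and (2.1) show that $\tilde A'(u_0)$ and $A'(x_0)$ are non-zero. Taking $A$, $\tilde A$ and $B-B(0)$ as new variables gives the first identity in (3.2). The exponential of a law with $\kappa=1$ gives the second. Finally $v_y(x,0)=\tilde\xi(x)/\xi(x)$, so the last assertion follows from (2.1). ∎

The identities (3.2) determine $T$ from $\eta,\xi,\tilde\xi$, since $(x+y,w)$ are local coordinates on both sides.

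From now on, assume $d(T)=2$. Apply Lemma 3.1, with $L=\log|J_T|$, to a balanced solution, and multiply that solution by a suitable power of $w$. We find that $T$ sends
$$
\rho(x)\,dx\otimes M(t)\frac{dt}{t}\quad\text{to}\quad\tilde\rho(u)\,du\otimes M(\tilde t)\frac{d\tilde t}{\tilde t},\qquad t=\eta(y),\quad \tilde t=\eta(v).\tag{3.4}
$$
Here $\rho,\tilde\rho,M$ are smooth and positive, and $M(0)=1$. Put $\varphi=\eta^{-1}$. Define monic polynomials $P_k$ of degree $k$ by the identity of formal series
$$
M(t)\,e^{\zeta\varphi(t)}=\sum_{k\ge0}P_k(\zeta)\frac{t^k}{k!}.\tag{3.5}
$$
These polynomials depend only on the data attached to $Y$. The next lemma turns the independence property into linear equations with constant coefficients.

**Lemma 3.3.** *Suppose that (3.2) and (3.4) hold, and put $D=-d/dx$. Then*
$$
P_k(D)\big[\rho\,(\xi^k-\tilde\xi^k)\big]=0,\qquad k\ge1.\tag{3.6}
$$

*Proof.* Use the coordinates $(x,w)$ and $(u,w)$. For each small $w$, the map $x\mapsto u$ sends $M(w\xi(x))\rho(x)dx$ to $M(w\tilde\xi(u))\tilde\rho(u)du$. Letting $w\to0$ gives $\tilde\rho=\rho$. Moreover,
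$$
x+\varphi(w\xi(x))=u+\varphi(w\tilde\xi(u)).
$$
Hence, for a test function $\chi$ supported near $x_0$ and for small $w$,
$$
\int\chi\big(x+\varphi(w\xi)\big)M(w\xi)\,\rho\,dx=\int\chi\big(x+\varphi(w\tilde\xi)\big)M(w\tilde\xi)\,\rho\,dx.
$$
Differentiating $k$ times at $w=0$ gives
$$
\int \big(P_k(d/dx)\chi\big)\,\rho\,(\xi^k-\tilde\xi^k)\,dx=0.
$$
Integration by parts yields (3.6). ∎

Multiplying the measures (3.4) by an exponential of the conserved quantity $x+y$, we may assume $M'(0)=0$. Then $P_1(\zeta)=\zeta$, and $\rho\,(\xi-\tilde\xi)$ is a non-zero constant. Put
$$
F_k=\frac{\xi^k-\tilde\xi^k}{\xi-\tilde\xi},\qquad a=\xi+\tilde\xi,\qquad b=a^2-\xi\tilde\xi.
$$
The ratio $b/a^2$ is not constant, and
$$
F_1=1,\qquad F_2=a,\qquad F_{k+1}=aF_k-(a^2-b)F_{k-1}.\tag{3.7}
$$
Equation (3.6) becomes $P_k(D)F_k=0$, with
$$
P_2(\zeta)=\zeta^2+\varphi''(0)\zeta+M''(0).
$$

Call a sequence $(P_k)$ *admissible for $(a,b)$* if it is given by (3.5) for some formal series $M=1+O(t^2)$ and $\varphi=t+O(t^2)$, and if $P_k(D)F_k=0$ for all $k\geq1$.

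**Lemma 3.4.** *Let $a\not\equiv0$ and $b$ be analytic, with $b/a^2$ not constant. Define $F_k$ by (3.7), and let $(P_k)$ be admissible.*

*(1) Suppose that $P_2=\zeta^2-p$ and that $a$ is not of the form $ce^{\gamma x}$. Then $b$ is a quadratic form in $C(x)$ and $S(x)$.*

*(2) Suppose that $a=1$, so that $P_2=\zeta(\zeta-\sigma)$ for some $\sigma$. Then either $D(D-\sigma)(D-2\sigma)b=0$, or $b=b_0+b_1e^{-\mu x}$ with $b_1\mu\neq0$, or $b=b_0+b_1x$ with $b_1\ne0$.*

*(3) In both situations, no other admissible sequence has the same $P_2$.*

The proof is in the Appendix.

*Proof of Theorem 2.2.* Lemma 3.2 gives the bound on $d(T)$. Theorems 2.4 and 2.8 give two-parameter families of balanced solutions for chord maps and radial maps. It remains to identify $T$ when $d(T)=2$.

We may replace $w$ by $we^{\gamma(x+y)}$ and then restore the normalization $M'(0)=0$. This multiplies $\xi$ and $\tilde\xi$ by $e^{-\gamma x}$, and subtracts $2\gamma$ from $\varphi''(0)$. We may also multiply $\xi$ and $\tilde\xi$ by a common positive constant.

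If $a$ is not of the form $ce^{\gamma x}$, arrange that $\varphi''(0)=0$ and apply Lemma 3.4(1). Otherwise, arrange that $a=1$ and apply Lemma 3.4(2). In its first alternative, make a further replacement with $\gamma=-\sigma/2$. Then $\varphi''(0)=0$ and $a=e^{\sigma x/2}$, so $P_2=\zeta^2-p$ with $p=\sigma^2/4$. The function $b$ is multiplied by $e^{\sigma x}$ and becomes a quadratic form in $C,S$. We are left with three cases.

*Case 1: $P_2=\zeta^2-p$, $a$ is a linear form in $C,S$, and $b$ is a quadratic form in $C,S$.* Put $e=a^2-b=\xi\tilde\xi$. The formula
$$
Q\big(rC(g),rS(g)\big)=1-a(g)\,r+e(g)\,r^2\tag{3.8}
$$
defines a polynomial of degree two. The points with polar coordinates $(1/\xi(x),x)$ and $(1/\tilde\xi(u),u)$ describe two arcs of the conic $Q=0$. They are non-singular because $\xi\ne\tilde\xi$. By (2.3), the chord map between these arcs satisfies (3.2) with $S$ in place of $\eta$.

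By Theorem 2.4 with $\lambda=\theta=0$, this chord map preserves $(\omega/r)\otimes dy/S(y)$. On both arcs,
$$
\frac{\omega}{r}=\frac{dg}{|\partial_rQ|}=\frac{dg}{|\xi-\tilde\xi|}.
$$
So the chord map satisfies (3.4) with $\varphi^*=S^{-1}$ and $M^*(t)=(1+pt^2)^{-1/2}$. By Lemma 3.3, these series define an admissible sequence, and $P_2^*=\zeta^2-p$.

Lemma 3.4(3) shows that $\varphi$ and $\varphi^*$ have the same Taylor series. Both are analytic, so $\eta=S$, and $T$ is the chord map.

*Case 2: $a=1$ and $b=b_0+b_1e^{-\mu x}$.* Put $q_1(X)=(X^2-X+1-b_0)/b_1$. Then
$$
q_1(\xi(x))=e^{-\mu x},\qquad q_1(\tilde\xi(u))=e^{-\mu u}.
$$
In particular, $\xi$ and $\tilde\xi$ are local coordinates. Put $q_2(t)=1+\mu t+qt^2$ and $\varphi^*=\mu^{-1}\log q_2$, and choose $q$ so that $(\varphi^*)''(0)=\varphi''(0)$.

Consider the radial map $(\xi,t)\mapsto(\tilde\xi,\tilde t)$ of $H=q_1/q_2$. With $y=\varphi^*(t)$ we have $H=e^{-\mu(x+y)}$, so this map satisfies (3.2). It preserves $|d\xi|/q_1(\xi)\otimes dt/t$, and $d\xi/q_1(\xi)$ is a constant multiple of $dx/(\xi-\tilde\xi)$. Hence $M^*=1$ and $\varphi^*$ define an admissible sequence with $P_2^*=P_2$. As before, $\varphi=\varphi^*$, and $T$ is this radial map.

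*Case 3: $a=1$ and $b=b_0+b_1x$.* With the same $q_1$, we now have $q_1(\xi(x))=x$ and $q_1(\tilde\xi(u))=u$. Take $\varphi^*(t)=q_2(t)=t+\varphi''(0)t^2/2$ and $H=q_1+q_2$. The radial map preserves $|d\xi|\otimes dt/t$, and $d\xi$ is a constant multiple of $dx/(\xi-\tilde\xi)$. We conclude as in Case 2. ∎

## 4. Proofs of Theorems 2.4, 2.5 and 2.8

*Proof of Theorem 2.4.* Put $s=g(x)+y$ and $w=r(x)S(y)$. In the coordinates $(x,s)$, the product measure is
$$
w^{\lambda-1}e^{-\theta s}\,\omega(dx)\,ds.
$$
Both $s$ and $w$ are conserved. It therefore suffices to show that $x\mapsto u$ preserves $\omega$ for fixed $s$.

Let $n=(C(s),S(s))$, and let $Q_2$ be the quadratic part of $Q$. The map $x\mapsto u$ is the restriction to $\mathcal C$ of
$$
z\longmapsto z-\frac{\nabla Q(z)\cdot n}{Q_2(n)}\,n.
$$
This is an affine involution of the plane that preserves $Q$. It also preserves area, hence $\omega$. ∎

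*Proof of Theorem 2.5.* Sufficiency follows from Theorem 2.4. Conversely, suppose that $U$ and $V$ are independent. Their joint density is positive and continuous, so it is a product of positive continuous functions. Comparing with one of the measures (2.5), we obtain continuous functions such that
$$
A(x)+B(y)=\tilde A(u)+\tilde B(v)\qquad\text{on }\Gamma\times I.\tag{4.1}
$$
We must show that, up to constants, (4.1) is a linear combination of the two conservation laws given by (2.3).

*Step 1: coordinates near the edge.* Since $\Gamma$ is stable, the ray through a point of $\Gamma$ meets $\mathcal C$ twice, counting multiplicity, away from the origin. So $Q(0)\ne0$, and we can write $Q$ in the form (3.8). Put $\Delta=a^2-4e$. Regarding $a$ and $\Delta$ as binary forms, we have $Q=(1-a/2)^2-\Delta/4$. Non-degeneracy therefore implies that
$$
\Delta\ \text{is not a constant multiple of the square of a linear form.}\tag{4.2}
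$$

Except at finitely many points, the ray is not tangent to $\mathcal C$, and $g$ is a local coordinate at both $x$ and $u(x,0)$. Write $\xi$ and $\tilde\xi$ for $1/r$ on these two arcs, and put $\delta=\xi-\tilde\xi$, so that $\delta^2=\Delta$. Then (3.2) holds with $\eta=S$. On the edge, $v_y=\tilde\xi/\xi$ and $u_y=1-v_y$. By (4.2), $\tilde\xi/\xi$ is not constant. So the chord map is of MY type outside a discrete subset of $\Gamma$.

*Step 2: expansion to second order.* By Lemma 3.1, after subtracting constants and a combination of the two known laws, we may assume that
$$
B(y)=\gamma y+B_2y^2+O(y^3),\qquad \tilde B(v)=-\gamma v+\tilde B_2v^2+O(v^3).
$$
Near a point of MY type, fix $x$ and expand in $w$:
$$
y=w\xi+O(w^3),\qquad v=w\tilde\xi+w^2\tilde\xi'\delta+O(w^3),\qquad u=x+y-v.
$$
The terms of order $0$ and $1$ in (4.1) give $\tilde A=A$ and $A'\delta=\gamma a$. Hence $A''\delta^2=2\gamma(\xi\tilde\xi'-\xi'\tilde\xi)$. The terms of order $2$ give
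$$
B_2\xi^2-\tilde B_2\tilde\xi^2=-A'\delta\,\tilde\xi'+\tfrac12A''\delta^2-\gamma\tilde\xi'\delta=-\gamma e'.\tag{4.3}
$$

*Step 3: $\gamma=0$.* Suppose that $\gamma\neq0$. The left side of (4.3) equals
$$
\tfrac14(B_2-\tilde B_2)(a^2+\Delta)+\tfrac12(B_2+\tilde B_2)\,a\delta.
$$
The functions $a^2$, $\Delta$ and $e'$ are quadratic forms in $C,S$. The function $a\delta$ is not, since otherwise $a^2\Delta$ would be a square, contrary to (4.2). Thus $B_2+\tilde B_2=0$, and $e'=c\,(a^2+\Delta)/2$ for some constant $c$. We have $c\neq0$, because $\mathcal C$ is not a $p$-circle. With $h=a'-ca$, this equation reads
$$
\Delta'+2c\Delta=2ah.\tag{4.4}
$$

On quadratic forms in $C,S$, the eigenvalues of $d/dx$ are $0$ and $\pm2\sqrt p$. If $c^2\ne p$, then (4.4) has only one solution among quadratic forms. Since $h'+ch=(p-c^2)a$, that solution is $\Delta=h^2/(p-c^2)$, which contradicts (4.2).

If $c^2=p$, write $a=a_+e^{cx}+a_-e^{-cx}$. Then $2ah=-4ca_-(a_++a_-e^{-2cx})$. The left side of (4.4) has no term in $e^{-2cx}$, so $a_-=0$. Then $\Delta$ is a multiple of $e^{-2cx}$, which again contradicts (4.2).

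*Step 4: conclusion.* Since $\gamma=0$, the functions $A$ and $\tilde A$ are locally constant outside a discrete set. By continuity they are constant. Thus $B(y)-\tilde B(v)$ is constant on $\Gamma\times I$.

Fix a point $x_0$ of MY type. By analyticity, $v_x(x_0,y)\neq0$ for $y$ outside a discrete subset of $I$. Near such a point, $y$ and $v$ are independent coordinates, so $B$ is locally constant. By continuity, $B$ and $\tilde B$ are constant. ∎

*Proof of Corollary 2.6.* Take $p=0$, $r(x)=1/(1+x^2)$ and $g(x)=(x-m)^2$. The polynomials $1$, $(x-m)^2$ and $1+x^2$ are linearly independent. So the points $(r,rg)$ describe an ellipse with the point $(0,1)$ removed. An ellipse is not a $0$-circle. The measure $\omega$ is proportional to $dx/(1+x^2)$.

With $w=y/(1+x^2)$, the chord map exchanges the two roots of
$$
(x-m)^2+w(1+x^2)=s.
$$
Their sum is $2m/(1+w)$. Hence the arc is stable, the chord map is (1.4), and (2.5) becomes (1.5). ∎

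*Proof of Theorem 2.8.* (1) In the coordinates $(x,w)$, with $w=y/x$, the measures (2.6) and (2.7) are
$$
w^{\lambda-1}H^\theta\,\frac{dx\,dw}{q_1(x)}\qquad\text{and}\qquad w^{\lambda-1}e^{-\theta H}\,dx\,dw.
$$
Both $w$ and $H$ are conserved. In the second case, $x+u$ depends only on $w$, which proves the claim.

In the first case, fix $w$ and let $h$ be the value of $H$. Then $x$ and $u$ are the roots of the quadratic $R(t)=q_1(t)-hq_2(wt)$, so $R'(x)=-R'(u)$. Differentiating in $h$ gives $R'(x)\,dx=q_1(x)\,dh/h$, and the same relation holds for $u$. Therefore $dx/q_1(x)=-du/q_1(u)$.

(2) Here $h>0$, and the quadratic $R$ is negative at $\alpha$ and at $\beta$. Since one root lies in $(\alpha,\beta)$, so does the other. Both factors of (2.6) are finite when $0<\lambda<2\theta$. ∎

## Appendix

*Proof of Lemma 3.4.* The *order* of an exponential polynomial $F$ is the degree of the minimal polynomial $P$ with $P(D)F=0$. The roots of that polynomial are the *frequencies* of $F$. Thus $F_k$ has order at most $k$, and its frequencies are roots of $P_k$. For the lexicographic order on $\mathbb C$, the largest frequency of a product is the sum of the largest frequencies of the factors. The same holds for the smallest.

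All our functions are entire. We may make complex affine changes of $x$, and multiply $(a,b)$ by $(\gamma,\gamma^2)$ with $\gamma\neq0$. From (3.7),
$$
F_3=b,\qquad F_4=2ab-a^3,\qquad F_5=b^2+a^2b-a^4.\tag{A.1}
$$

Let $\sigma_k$ be the sum of the roots of $P_k$, and $\tau_k$ the sum of their squares. Write the logarithm of (3.5) as
$$
\zeta t+\sum_{j\ge2}(\alpha_j\zeta+\beta_j)\frac{t^j}{j!}.\tag{A.2}
$$
Then
$$
P_k=\zeta^k+\tbinom k2\alpha_2\zeta^{k-1}+\Big[\tbinom k2\beta_2+\tbinom k3\alpha_3+3\tbinom k4\alpha_2^2\Big]\zeta^{k-2}+\cdots.
$$
Since $\binom k2^2=\binom k2+6\binom k3+6\binom k4$, the sequence $\tau_k$ is a linear combination of $\binom k2$ and $\binom k3$. Consequently,
$$
\sigma_k=\tbinom k2\sigma_2,\qquad \tau_4=4\tau_3-6\tau_2,\qquad \tau_5=10\tau_3-20\tau_2.\tag{A.3}
$$

**Part (1), $p=0$.** We may take $a=x$. If $b$ has a non-zero frequency, its polynomial part has degree at most $1$. Then $F_4$ has a polynomial part of degree $3$ and a non-zero frequency, so its order exceeds $4$. Hence $b$ is a polynomial of degree at most $2$.

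**Part (1), $p\neq0$.** We may take $a=z+z^{-1}$, where $z=e^{-x}$. Then $P_2=\zeta^2-1$, and (A.3) becomes
$$
\sigma_k=0,\qquad \tau_4=4\tau_3-12,\qquad \tau_5=10\tau_3-40.\tag{A.4}
$$
We must show that $b$ is a combination of $z^2$, $1$ and $z^{-2}$. The expansion $a^3=z^3+3z+3z^{-1}+z^{-3}$ gives the following fact.

$(*)$ If $\beta=cz^\nu$ with $c\in\mathbb C$ and $\nu\in2\mathbb Z$, then $2a\beta-a^3$ has at least three terms, unless $\beta=3/2$. In that case it equals $-z^3-z^{-3}$.

*Step 1: $b$ contains no positive power of $x$.* Otherwise, let $x^d$ be the highest power, with coefficient $\beta$, a sum of exponentials. The coefficient of $x^d$ in $F_4$ is $2a\beta$, which has at least two frequencies. So $d=1$, and $F_4$ has exactly two frequencies.

The coefficient of $x^2$ in $F_5$ is $\beta^2$, and each of its frequencies contributes $3$ to the order. Hence $\beta$ has a single frequency $\mu$, and the frequencies of $F_4$ are $\mu\pm1$. Therefore $2b-a^2=F_4/a$ has only the frequency $\mu$, which is double. Since $a^2$ has three frequencies, $b$ has order at least $4$, a contradiction.

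*Step 2: the frequencies of $b$ are even integers.* Write $b=b_0+b_1$, where $b_0$ collects the even integer frequencies, and suppose that $b_1\ne0$. Since $\sigma_3=0$, the part $b_0$ has at most one term.

The functions $ab_1$ and $2ab_0-a^3$ have no common frequency, and the first has at least two terms. By $(*)$, we get $b_0=3/2$, and $ab_1$ has exactly two terms. Their frequencies are opposite because $\sigma_4=0$.

If $b_1$ had one term, its frequency would be $0$, which is excluded. So $b_1$ has two terms. Their frequencies differ by $2$ and are opposite, hence equal to $\pm1$. Then $\tau_3=2$ and $\tau_4=26$, contrary to (A.4).

*Step 3: the frequencies of $b$ lie in $[-2,2]$.* Let $\Lambda$ be their set and suppose the contrary. By the symmetry $z\mapsto z^{-1}$, we may assume that $\Lambda\subset[-\mu,\mu]$ with $\mu=\max\Lambda\ge4$.

If $\min\Lambda\ge4$, then $F_4$ has the four frequencies $\mu+1,1,-1,-3$, whose sum is not zero. So some element of $\Lambda$ is at most $2$. If $\Lambda$ has three elements, the two smaller ones have sum $-\mu$ and are therefore non-positive. Thus, in all cases, $b=cz^\mu+\beta$, where $\beta$ has one or two terms, with frequencies in $[-\mu,2]$.

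Suppose that $\mu\ge6$. Then $F_4$ has the frequencies $\mu\pm1$, together with those of the non-zero function $a(2\beta-a^2)$. There must be exactly two of the latter. They are distinct odd integers, at least $-\mu-1$, with sum $-2\mu$, so they equal $-\mu\pm1$. Hence $2\beta-a^2$ is a non-zero multiple of $z^{-\mu}$. This gives $\beta$ four terms, a contradiction.

There remains $\mu=4$. In each row of the following table, (A.1) shows that $F_k$ has the frequencies listed. The remaining root of $P_k$ is then fixed by $\sigma_k=0$.

| $\Lambda$ | $\tau_3$ | $k$ | Frequencies of $F_k$ | Resulting $\tau_k$ | Value required by (A.4) |
|---|---|---|---|---|---|
| $\{4,2\}$ | $56$ | $4$ | $5,-1,-3$ | $36$ | $212$ |
| $\{4,-2\}$ | $24$ | $4$ | $5,1$, and $-1$ or $-3$ | $52$ or $44$ | $84$ |
| $\{4,0\}$ | $32$ | $5$ | $8,6,-4$, and $2$ or $-2$ | $264$ or $184$ | $280$ |
| $\{4,-4\}$ or $\{4,0,-4\}$ | $32$ | $5$ | $\pm8,\pm6$ | $200$ | $280$ |

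In the second row, the coefficients of $z^{-1}$ and $z^{-3}$ differ by $2$. In the third row, those of $z^2$ and $z^{-2}$ differ by $c$. So in neither row can both vanish. Every row is contradictory, which proves part (1).

**Part (2).** Now $\sigma_2=\sigma$, $\tau_2=\sigma^2$, and
$$
F_3=b,\qquad F_4=2b-1,\qquad F_5=b^2+b-1.
$$
Let $R$ be the minimal polynomial of $b'$. Its degree is $1$, $2$ or $3$. Degree $1$ gives the last two alternatives of the lemma.

For a constant $\gamma$, the minimal polynomial of $b-\gamma$ is $\zeta R$, with one exception: if $R(0)\ne0$ and $\gamma$ is the constant term $b_0$ of $b$, it is $R$. Hence $\zeta R$ divides both $P_3$ and $P_4$, unless $R(0)\neq0$ and $b_0\in\{0,1/2\}$.

*Degree $3$ is impossible.* We would have $R(0)\ne0$, $b_0=0$, $P_3=R$ and $P_4=\zeta R$. Then $\sigma_4=\sigma_3$ and $\tau_4=\tau_3$, so $\sigma=\tau_3=0$ by (A.3). The roots of $R$ would be $\mu,j\mu,j^2\mu$, with $\mu\neq0$ and $j=e^{2\pi i/3}$. But then $F_5$ would have the six frequencies $2j^l\mu$ and $-j^l\mu$, for $l=0,1,2$.

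*In degree $2$, the roots $\mu,\nu$ of $R$ are $\sigma$ and $2\sigma$.* Suppose first that $\zeta R$ divides $P_3$ and $P_4$. Then $\mu+\nu=3\sigma$, and the fourth root of $P_4$ is $3\sigma$. Equation (A.3) gives $\tau_3+9\sigma^2=4\tau_3-6\sigma^2$, that is, $\mu^2+\nu^2=5\sigma^2$. The claim follows.

In the exceptional case, write $b=b_0+\beta$. Then $F_5$ equals $\beta^2+\beta-1$ or $\beta^2+2\beta-\frac14$. It has order $6$ if $\mu=\nu$, and also if $0,\mu,\nu,2\mu,\mu+\nu,2\nu$ are distinct. After scaling and reordering, we may therefore assume that $(\mu,\nu)$ is $(1,-1)$ or $(1,2)$.

For $(1,-1)$, the roots of $P_3$ are $\pm1,3\sigma$, and those of $P_5$ are $\pm1,\pm2,10\sigma$. Equation (A.3) gives $\sigma^2=1/3$. So $P_3(0)\neq0$, which forces $b_0=0$. The roots of $P_4$ are then $0,\pm1,6\sigma$. Thus $\tau_4=14$, whereas (A.3) requires $18$.

For $(1,2)$, we must show that $\sigma=1$. If $b_0=1/2$, the roots of $P_3$ are $0,1,2$, and we are done. If $b_0=0$, the roots of $P_3$, $P_4$ and $P_5$ are, respectively,
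$$
(1,2,3\sigma-3),\qquad(0,1,2,6\sigma-3),\qquad(0,1,3,4,10\sigma-8).
$$
The last two identities in (A.3) become $\sigma^2+6\sigma-7=0$ and $3\sigma^2+2\sigma-5=0$. Their only common root is $1$. This proves part (2).

**Part (3).** Suppose that two admissible sequences $(P_k)$ and $(P_k^*)$ first differ at an index $n\ge3$. By (A.2), the difference $\ell=P_n-P_n^*$ is affine. It has degree exactly one, since $\ell(D)F_n=0$ and $F_n\not\equiv0$.

Again by (A.2), for $j=1,2$ the difference $P_{n+j}-P^*_{n+j}$ equals $\binom{n+j}{j}\zeta^j\ell$ plus terms of degree at most $j$. Hence
$$
F_n\text{ has order }1,\qquad F_{n+1}\text{ has order}\le2,\qquad F_{n+2}\text{ has order}\le3.\tag{A.5}
$$
In particular, $F_n$ has no complex zero. Factoring $\xi^n-\tilde\xi^n$ gives the polynomial identity
$$
F_n=a^{\varepsilon}\prod_{0<j<n/2}\Big(a^2-4\cos^2\frac{\pi j}{n}\,(a^2-b)\Big),\tag{A.6}
$$
where $\varepsilon=1$ for even $n$ and $\varepsilon=0$ for odd $n$. No factor can have a zero.

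*The situation of part (1).* Here $a$ has zeros, so $n$ is odd. Each factor in (A.6) is a constant if $p=0$, and a monomial in $z$ if $p\ne0$. If $n\ge5$, then $a^2$ is a linear combination of two of these factors, which is impossible. So $n=3$, and $b$ is a constant or a monomial.

For $p=0$, the function $F_4=2bx-x^3$ has order $4$. For $p\ne0$, fact $(*)$ and (A.5) force $b=3/2$, and then
$$
F_5=-(z^4+z^{-4})-\tfrac52(z^2+z^{-2})-\tfrac34.
$$
Both conclusions contradict (A.5).

*The situation of part (2).* By (A.6), $F_n$ is a polynomial in $b$ with $\lfloor(n-1)/2\rfloor$ distinct roots. In the cases found in part (2), the function $b-\gamma$ has a complex zero, except when $b=b_0+b_1e^{-\mu x}$ and $\gamma=b_0$. We may therefore take $b=b_0+z$, and either $n=4$ and $b_0=1/2$, or $n=3$ and $b_0=0$.

In the first case, $F_5=z^2+2z-\frac14$ contradicts (A.5). In the second case, $F_3=z$ and
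$$
F_4=2z-1,\quad F_5=z^2+z-1,\quad F_6=3z^2-2z,\quad F_7=z^3+3z^2-4z+1.
$$
Put $E_j=Me^{j\varphi}$. The coefficient of $t^k$ in $E_j$ vanishes whenever $j$ is a frequency of $F_k$. So, modulo $t^8$,
$$
1/E_0=1+n_1t^3+n_2t^6,\qquad E_1=1+t+qt^2
$$
for some constants $n_1,n_2,q$. Moreover, $E_2=E_1^2/E_0$ has no terms in $t^5$, $t^6$ or $t^7$. This means that
$$
(1+2q)n_1=0,\qquad 2qn_1+n_2=0,\qquad q^2n_1+2n_2=0.
$$
These equations imply $n_1=0$, that is, $P_3(0)=0$. The same argument gives $P_3^*(0)=0$. Thus $\ell$ vanishes at both $0$ and $1$, a contradiction. ∎
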